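# Quantization of Prior Probabilities for Jury Decisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A jury is studied whose $N$ members see the same measurement, quantize the prior probabilities of $M$ hypotheses to $K$ categories each, and vote for the hypothesis that then appears most probable. The high-rate exponent of the least mean Bayes risk error is determined for all $M$ and $N$. The error decays as $K^{-2/\rho+o(1)}$, where $\rho$ is the value of a finite covering problem, and a beatpath voting rule attains this exponent. One decision maker has $\rho=M-1$, whereas $N\le\binom M2$ jurors have $\rho$ of order $M/\sqrt N$. Steiner systems give optimal juries, and $\rho$ need not be an integer.

## I. Introduction

Suppose that an object is in one of $M$ states, and that the prior probabilities of these states vary over a population of objects. A decision maker who can remember only $K$ prior probability vectors must substitute one of them for the true vector before weighing the evidence. Varshney and Varshney [1] introduced this model of categorical thinking and measured its cost by the mean Bayes risk error (MBRE). With two hypotheses the MBRE decays as $K^{-2}$. With $M$ hypotheses the prior has $M-1$ dimensions, and the decay slows to $K^{-2/(M-1)}$.

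Important decisions are often entrusted to juries. Jurors hear the same evidence, so voting cannot average away measurement noise. They may, however, sort the population into different categories. How much of the loss from categorization can a vote undo?

Three hypotheses show that the gain can be large. Give each of three jurors one pair of hypotheses, and let that juror spend all $K$ categories on the prior odds within the pair. The best hypothesis almost always receives two votes, and the MBRE improves from $K^{-1}$ to $K^{-2}$.

In this paper, the optimal exponent is found for every number of hypotheses and jurors, over all quantizers and all ways of combining votes. The main result, Theorem 4, replaces the dimension $M-1$ by a computable rational number $\rho(M,N)$. A second juror never improves the exponent. Twelve jurors asymptotically triple it when there are many hypotheses. For some jury sizes its value depends on the existence of a projective plane. Ten jurors facing eight hypotheses behave like a quantizer in dimension $8/3$.

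The closest previous work is by Rhim, Varshney, and Goyal [2]. They treat two hypotheses and agents who make independent observations and exchange their quantized priors. They show that diverse $K$-level quantizers can match a common quantizer with $N(K-1)+1$ levels, a gain that leaves the exponent in $K$ unchanged. The rate $K^{-2/(M-1)}$ for one decision maker appears in [3], for maximum Bayes risk error. Juries are mentioned as a direction in [1], but we know of no work asking whether voting changes the exponent.

Three ingredients are borrowed. Voting among pairwise classifiers is a standard reduction in classification [4], [5]. Covering all pairs by a few small sets is a classical design problem [6], [7]. Our fusion rule applies the beatpath principle of Schulze [8], with arc strengths given by quantizer precision in place of vote counts.

Section II sets up the model, and Section III defines the covering problem. Section IV proves the main result, which Section V evaluates in examples. Section VI considers human juries, and Section VII concludes.

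## II. Bayes Risk Error of a Jury

The hypotheses are $0,\dots,M-1$, with $M\ge2$. A prior vector $P$ is drawn from the population. Given $P=p$, the state $H$ has law $p$. Given $H=m$, the measurement $Y$ has density $f_m>0$.

Juror $j$ has a quantizer: a measurable map from priors to at most $K$ points of the closed probability simplex. When its output is $a$, the juror votes
$$V_j=\arg\max_m a_mf_m(Y),$$
with ties going to the smallest index. The verdict is $\hat H=\phi(V_1,\dots,V_N)$ for a fixed fusion rule $\phi$. All errors have unit cost, except in Theorem 10.

**Definition 1.** Let $J(p)$ be the Bayes risk with the prior known exactly. The Bayes risk error of the jury is
$$d(p)=\Pr[\hat H\ne H\mid P=p]-J(p).$$
The infimum of $E[d(P)]$ over all quantizers and fusion rules is denoted $D^*(N,K)$.

We make two assumptions.

- **(A1)** $P$ has a density on the simplex, and $E|\ln P_m|^{2M+2}<\infty$ for every $m$.
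- **(A2)** Under each hypothesis, the vector $\big(\ln (f_m(Y)/f_0(Y))\big)_{m=1}^{M-1}$ has a positive continuous density on $\mathbb R^{M-1}$ that is $O((1+\|\lambda\|)^{-2M})$ at the point $\lambda$.

Every Dirichlet population satisfies (A1). Affinely independent signals in white Gaussian noise satisfy (A2). The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $M$, $N$, the population, and the likelihoods.

Write
$$x_m=\ln p_m,\qquad z_m=x_m+\ln f_m(Y),\qquad t_m=\max_w z_w-z_m .$$
The posterior is $q_m\propto e^{z_m}$. The maximum a posteriori (MAP) hypothesis is almost surely unique, and
$$d(p)=E\big[\max_m q_m-q_{\hat H}\big]=\sum_v p_v\,E\big[\mathbf 1\{t_v=0\}(1-e^{-t_{\hat H}})\mid H=v\big].\tag{1}$$
The quantization error of juror $j$ is $e_j(m)=\ln(a_m/p_m)\in[-\infty,\infty)$. Thus the juror maximizes the score $z_m+e_j(m)$.

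By (A2), given $H=v$ the vector $(z_v-z_w)_{w\ne v}$ has density at $(g_w)$ at most
$$C\prod_{w\ne v}\big(1+|g_w-x_v+x_w|\big)^{-2}.\tag{2}$$

For lower bounds, fix a set $\mathcal E$ of priors, of positive probability, on which the vector $(x_m-x_0)_{m\ge1}$ and its density are bounded. Such a set exists by (A1), and it has two properties.

- **(E1)** Restricted to $\mathcal E$, the consecutive differences $x_{\pi_i}-x_{\pi_{i+1}}$ along any ordering $\pi$ lie in a bounded cube and have a bounded joint density.
- **(E2)** The density of $(z_w-z_v)_{w\ne v}$ is bounded away from zero on each compact set, uniformly over $p\in\mathcal E$.

## III. Graded Coverings

We first describe how a juror divides attention among the hypotheses.

**Definition 2.** A *brief* is an ordering $\pi_1,\dots,\pi_M$ of the hypotheses together with *precisions* $\beta_1,\dots,\beta_{M-1}\in[0,1]$. Its *load* is $\sum_i\beta_i$. Its *strengths* are
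$$\alpha(\pi_i,\pi_k)=\begin{cases}\min(\beta_i,\dots,\beta_{k-1}),& i<k,\\ 1,& i\ge k.\end{cases}$$

A juror following a brief will round $x_{\pi_i}-x_{\pi_{i+1}}$ upward with step $\epsilon^{\beta_i}$. This takes about $\epsilon^{-\text{load}}$ categories and favors earlier hypotheses. A vote for $w$ then certifies that $z_u-z_w$ is at most of order $\epsilon^{\alpha(w,u)}$.

**Definition 3.** A *dispute* is a triple $(u,v,\tau)$ with $u\ne v$, $\tau\in[0,1]^M$, and
$$\tau_u=\tau_v=\max_w\tau_w,\qquad \sum_w\tau_w\le2 .$$
A brief *settles* the dispute if $\alpha(w,u)\ge\tau_w$ and $\alpha(w,v)\ge\tau_w$ for every $w$. A list of $N$ briefs is a *graded covering* if every dispute is settled by at least one of them. Let $\rho(M,N)$ be the least possible maximum load in a graded covering.

A dispute represents a near tie between $u$ and $v$ at scale $\epsilon^{\tau_u}$, with each other $w$ trailing by about $\epsilon^{\tau_w}$. Deciding such cases wrongly costs about $\prod_w\epsilon^{\tau_w}$. The disputes are therefore the cases that matter at distortion $\epsilon^2$.

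The unit precisions of a brief join its ordering into maximal runs, which we call *classes*. A pair of hypotheses in one class is *sharp*. Let $k(M,N)$ be the least $k$ for which $N$ sets of size at most $k$ cover all pairs of hypotheses.

**Theorem 1.** *The minimum defining $\rho(M,N)$ is attained, rational, and computable. In a graded covering, every pair is sharp for some brief. Moreover,*
$$1\le\rho(M,N)\le k(M,N)-1\le M-1.$$

*Proof:* Given a set of $k$ hypotheses, list them first, join them by unit precisions, and set the other precisions to zero. For $u$ in the set, $\alpha(w,u)=1$ for all $w$. This brief has load $k-1$ and settles every dispute between members of the set, which gives the upper bound.

The dispute in which $\tau$ is the indicator of $\{u,v\}$ is settled only if that pair is sharp. This proves the second statement and $\rho\ge1$.

For fixed orderings, the precisions that settle a given dispute form a closed set, so the feasible precisions form a compact set. That set is defined by a Boolean combination of rational linear inequalities, quantified over $\tau$. Fourier–Motzkin elimination removes the quantifier and reduces the minimization to finitely many rational linear programs. ∎

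## IV. High-Rate Quantization

### A. Beatpath Fusion

Fix a graded covering. Given the votes, draw an arc from $V_j$ to each other hypothesis $m$, with strength $\alpha_j(V_j,m)$. Write $w\Rightarrow_\sigma u$ if a directed path, possibly empty, leads from $w$ to $u$ along arcs of strength at least $\sigma$. Call $u$ a *winner* if, for all $w$ and all $\sigma>0$,
$$w\Rightarrow_\sigma u\quad\text{implies}\quad u\Rightarrow_\sigma w .$$

A winner exists. As $\sigma$ increases, the arcs of strength at least $\sigma$ form a finite decreasing sequence of digraphs. A strong component with no entering arc in one digraph contains such a component of the next. Any hypothesis in a nested sequence of these components is a winner.

The *beatpath rule* returns the winner of smallest index. It depends on neither $p$ nor $K$.

**Theorem 2.** *Let $0<\epsilon<1$ and let $p$ be an interior prior. Suppose that each juror has finite errors which, along that juror's brief, satisfy*
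$$0\le e_j(\pi_i)-e_j(\pi_{i+1})\le\epsilon^{\beta_i},\qquad i=1,\dots,M-1.$$
*Then the beatpath rule has $d(p)\le C\epsilon^2$.*

*Proof:* Summing along the ordering gives $e_j(w)-e_j(m)\le M\epsilon^{\alpha_j(w,m)}$ for all $w,m$. Since each vote maximizes a score,
$$t_{V_j}\le t_m+M\epsilon^{\alpha_j(V_j,m)}\qquad\text{for all }j,m.\tag{3}$$

Fix a vote profile with verdict $u$, and fix $v\ne u$. Let $R$ be the convex set of all $t\in[0,\infty)^M$ that have $t_v=0$ and satisfy (3). With $\bar t_w=\min(t_w,1)$, we claim that throughout $R$,
$$\bar t_u\prod_{w\ne v}\bar t_w\le M^{2M}\epsilon^2.\tag{4}$$

Suppose that (4) fails, and define $\tau$ by
$$\epsilon^{\tau_w}=\max(\bar t_w,\bar t_u)/M^2 .$$
Its entries are positive, the largest is $\sigma=\tau_u=\tau_v$, and their sum is less than $2$. Hence $(u,v,\tau)$ is a dispute.

Let $w$ be the vote of a juror who settles it. Taking $m=v$ in (3),
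$$\bar t_w\le t_w\le M\epsilon^{\tau_w}<\max(\bar t_w,\bar t_u).$$
The maximum is therefore $\bar t_u$, so $\tau_w=\sigma$. Because this juror settles the dispute, $w\Rightarrow_\sigma u$ and $w\Rightarrow_\sigma v$. Because $u$ is a winner, $u\Rightarrow_\sigma w\Rightarrow_\sigma v$. Adding (3) along a simple path from $u$ to $v$ gives
$$t_u\le(M-1)M\epsilon^\sigma<\bar t_u,$$
a contradiction. This proves (4).

For $w\ne v$, let $b_w=\sup_R\bar t_w$ and choose a point of $R$ with $\bar t_w\ge b_w/2$. The average of these points lies in $R$ and has $\bar t_w\ge b_w/(2M)$ for every $w\ne v$. Thus (4) gives
$$b_u\prod_{w\ne v}b_w\le C\epsilon^2.$$
The set $R$ lies in the box whose side in direction $w$ is $[0,b_w]$ if $b_w<1$ and $[0,\infty)$ otherwise. By (2), this box has probability at most $C\prod_{w\ne v}b_w$ given $H=v$. On $R$ we have $1-e^{-t_u}\le b_u$. Each profile and each $v$ therefore contribute at most $C\epsilon^2$ to (1). ∎

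### B. Boundaries That No Juror Tracks

The converse rests on the cost of a decision boundary across which no vote changes.

**Theorem 3.** *Let $p\in\mathcal E$, $u\ne v$, and $0<s\le1/(16N)$. Let $\eta_w\in[16Ns,1]$ for $w\ne u,v$. Suppose that no juror has $e_j(u)$ and $e_j(v)$ finite together with*
$$|e_j(u)-e_j(v)|\le s,\qquad e_j(w)-e_j(v)\le\eta_w/2\quad\text{for all }w\ne u,v.\tag{5}$$
*Then every fusion rule has*
$$d(p)\ge c\,s^2\prod_{w\ne u,v}\eta_w,$$
*where $c$ does not depend on $N$.*

*Proof:* Use the coordinates $r=z_u-z_v$ and $g_w=z_v-z_w$ for $w\ne u,v$. Form $T_w$ by removing from $[\eta_w/4,\eta_w/2]$ all points within $s$ of a finite difference $e_j(w)-e_j(u)$. Its length is at least $\eta_w/4-2Ns\ge\eta_w/8$.

Fix $g\in\prod_wT_w$ and let $r$ range over $[-s,s]$. With $z_v$ normalized to zero, only the score of $u$ moves. A vote can change only if, at some $r$, hypothesis $u$ ties with another hypothesis $m$ for that juror's top score. If $m\ne v$, then $g_m=e_j(m)-e_j(u)-r$, which has been excluded. If $m=v$, the juror satisfies (5). Hence the verdict is constant on the segment.

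For $r\in[s/2,s]$, the MAP hypothesis is $u$ at $(r,g)$ and $v$ at $(-r,g)$. At either point, every other hypothesis trails it by at least $s/2$. At one of the two points, therefore,
$$\max_m q_m-q_{\hat H}\ge(1-e^{-s/2})/M\ge s/(4M).$$
Integrating over $r$ and $g$ with (E2) completes the proof. ∎

### C. The Distortion-Rate Exponent

Call $(M,N)$ *rigid* if there is a finite set $\mathcal B\subset[0,1]^{M-1}$ of vectors, each with sum $\rho(M,N)$, such that every graded covering contains a brief with $\beta\ge b$ coordinatewise for some $b\in\mathcal B$.

**Theorem 4.** *Let $\rho=\rho(M,N)$. For all $K\ge2$,*
$$c\,\big(K\ln^{M-1}K\big)^{-2/\rho}\le D^*(N,K)\le C\,K^{-2/\rho}.$$
*The beatpath rule attains the upper bound. The lower bound holds even if the fusion rule knows $p$. If $(M,N)$ is rigid, then $D^*(N,K)=\Theta(K^{-2/\rho})$.*

*Proof:* For the upper bound, take an optimal graded covering and $0<\epsilon<1$. Let $n=n(p)$ be the least positive integer bounding all $|x_u-x_v|$, and put $\epsilon_n=\epsilon n^{M+1}$.

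If $\epsilon_n<1$, each juror chooses $a$ so that $\ln(a_{\pi_i}/a_{\pi_{i+1}})$ is $x_{\pi_i}-x_{\pi_{i+1}}$ rounded up to a multiple of $\epsilon_n^{\beta_i}$. If $\epsilon_n\ge1$, the juror uses one fixed default point. In both cases $d(p)\le C\epsilon_n^2$, by Theorem 2 or because $d\le1$. By (A1), $E[d(P)]\le C\epsilon^2$.

The $i$th rounded difference takes at most $4n\epsilon_n^{-\beta_i}$ values. Since $\rho\ge1$, the number of points used for a given $n$ is at most
$$(4n)^{M-1}\epsilon_n^{-\rho}\le4^{M-1}n^{-2}\epsilon^{-\rho}.$$
Each juror thus uses at most $4^M\epsilon^{-\rho}$ points in all. Take $\epsilon=(4^M/K)^{1/\rho}$ when $K>4^M$. Smaller $K$ are absorbed in $C$.

For the lower bound, fix arbitrary quantizers and $0<\epsilon<1/2$. At each $p\in\mathcal E$, we extract a brief from each juror. Order the hypotheses by decreasing error, with ties by index. Put $g_i=e_j(\pi_i)-e_j(\pi_{i+1})$, or $g_i=\infty$ if $e_j(\pi_{i+1})=-\infty$. Define the precisions by
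$$\epsilon^{\beta_i}=\min\{1,\max(g_i,\epsilon)\}.$$
For $\theta\in[0,1]$ and finite $e_j(m)$, this definition gives
$$e_j(w)-e_j(m)\le\epsilon^\theta\quad\Longrightarrow\quad\alpha_j(w,m)\ge\theta.\tag{6}$$

Suppose that these briefs leave a dispute $(u,v,\tau)$ unsettled. Put $\eta_w=\epsilon^{\tau_w}$ and $s=\epsilon^{\tau_u}/(16N)$. A juror satisfying (5) would have $e_j(w)-e_j(m)\le\epsilon^{\tau_w}$ for all $w$ and both $m\in\{u,v\}$. By (6), that juror would settle the dispute. Hence Theorem 3 applies, and
$$d(p)\ge c\prod_w\epsilon^{\tau_w}\ge c\epsilon^2.\tag{7}$$

Otherwise the briefs form a graded covering, so some juror has $\prod_i\epsilon^{-\beta_i}\ge\epsilon^{-\rho}$. We bound the probability of this exception. Fix the juror, the representation point, and the ordering, in at most $NKM!$ ways. Each $g_i$ is then either infinite or a constant minus $x_{\pi_i}-x_{\pi_{i+1}}$. The integral of $\epsilon^{-\beta_i}$ over a bounded range of that difference is at most $C\ln(1/\epsilon)$. By (E1), Markov's inequality, and a union bound, the exceptional priors in $\mathcal E$ have probability at most
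$$CK\epsilon^\rho\ln^{M-1}(1/\epsilon).\tag{8}$$
Choose $\epsilon=\delta(K\ln^{M-1}K)^{-1/\rho}$ with $\delta$ a small constant. Then (8) is at most $\Pr[\mathcal E]/2$, and (7) gives the lower bound.

In the rigid case, an exceptional prior has a juror with $\beta\ge b$ for some $b\in\mathcal B$. This forces $0\le g_i\le\epsilon^{b_i}$ whenever $b_i>0$. By (E1), the bound (8) improves to $CK\epsilon^\rho$, and we take $\epsilon=\delta K^{-1/\rho}$. ∎

## V. Examples

### A. Exact Orders

A Steiner system $S(2,k,M)$ is a family of $k$-element blocks that contains each pair of $M$ points exactly once.

**Theorem 5.** *The following hold, and $(M,N)$ is rigid in each case where an exact value is given.*

1. *If $N\le2$, then $\rho=M-1$.*
2. *If $N\ge\binom M2$, then $\rho=1$. Otherwise $\rho\ge2$.*
3. *Suppose that $N\binom k2=\binom M2$ for an integer $k\ge2$. Then $\rho=k-1$ if an $S(2,k,M)$ exists, and $\rho\ge k$ otherwise.*
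4. *If $M\equiv0$ or $8\pmod{12}$ and $N=M(2M-1)/12$, then $\rho=8/3$.*

*Proof:* The upper bounds in parts 1–3 come from Theorem 1. Each lower bound below shows that every graded covering contains a brief with a prescribed number of large precisions, which also proves rigidity.

*Part 1.* If the first brief has more than one class, the pairs across its classes form a connected graph on all hypotheses. These pairs must be sharp for a second brief, which then has one class. Hence some brief has $M-1$ unit precisions.

*Parts 2 and 3.* A brief with $r\ge1$ unit precisions has at most $\binom{r+1}2$ sharp pairs, with equality only if they form one class of size $r+1$. Part 2 follows by counting pairs. In part 3, counting shows that some brief has at least $k-1$ unit precisions. If none has $k$, the count is tight and the nontrivial classes form a Steiner system.

*Part 4.* An $S(2,3,n)$ exists whenever $n\equiv1,3\pmod6$ [6]. Take $n=M+1$ and delete a point. This leaves $M(M-2)/6$ triples and $M/2$ disjoint pairs, which together cover all pairs. Give each triple a brief of load $2$.

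Group the disjoint pairs two at a time. For each group, list the two pairs first and use the precisions
$$(1,\tfrac23,1,0,\dots,0).$$
Disputes within the first pair are settled as in Theorem 1. Disputes within the second pair $\{u,v\}$ are settled because $3\tau_w\le\tau_u+\tau_v+\tau_w\le2$ for $w\ne u,v$. We have used $M(M-2)/6+M/4=N$ briefs, so $\rho\le8/3$.

Conversely, we show that some brief has two unit precisions and a third precision of at least $2/3$. We may assume that no brief has three unit precisions. The sharp pairs of each brief then either lie within a triple or are two disjoint pairs. Let there be $A$ briefs of the first kind, with a triple chosen for each, and $B$ of the second.

A hypothesis lying in $a$ of the triples and $b$ of the disjoint pairs has $2a+b\ge M-1$. Since $M$ is even, it also has $a+b\ge M/2$. Summing over hypotheses,
$$6A+4B\ge M(M-1),\qquad 3A+4B\ge M^2/2 .$$
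The first inequality plus twice the second reads $12N\ge M(2M-1)$, so both are equalities. Hence $B=M/4>0$ and $3A+2B=\binom M2$. It follows that every pair is sharp exactly once, and that every brief has exactly two unit precisions.

Suppose that all other precisions are below $2/3$. In a brief of the second kind, let $w$ belong to the earlier pair and let $\{u,v\}$ be the later pair. Take $\tau=2/3$ on $\{u,v,w\}$ and zero elsewhere. This brief does not settle the dispute $(u,v,\tau)$, since $\alpha(w,u)<2/3$. No other brief does, since it has $\min\{\alpha(u,v),\alpha(v,u)\}<2/3$. This is a contradiction. ∎

The table gives the exact order of the MBRE in several cases.

| Hypotheses | Jurors | One decision maker | Optimal jury |
|---|---|---|---|
| 3 | 2 | $K^{-1}$ | $K^{-1}$ |
| 3 | 3 | $K^{-1}$ | $K^{-2}$ |
| 7 | 7 | $K^{-1/3}$ | $K^{-1}$ |
| 8 | 10 | $K^{-2/7}$ | $K^{-3/4}$ |
| 9 | 12 | $K^{-1/4}$ | $K^{-1}$ |

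For $M=N=\nu^2+\nu+1$ with $\nu\ge2$, part 3 says that an MBRE of order $K^{-2/\nu}$ is attainable if and only if a projective plane of order $\nu$ exists. Part 4 shows that ordinary covering designs do not give the general answer, since their loads are integers.

### B. A Square-Root Law

**Theorem 6.** *For all $M$ and $N$,*
$$M/\sqrt N\le\rho(M,N)+1\le2\lceil M/\sqrt N\rceil .$$
*For fixed $N$, $\rho(M,N)=k(M,N)+O(\sqrt M)$. In particular, $\rho(M,\nu^2+\nu)=M/\nu+O(\sqrt M)$ for each prime power $\nu$.*

*Proof:* Counting sharp pairs gives $N\rho(\rho+1)\ge M(M-1)$. Since $\rho/(M-1)\le(\rho+1)/M$, the lower bound follows. The upper bound is trivial for $N=1$. For $N\ge2$, split the hypotheses evenly into $\lceil\sqrt N\rceil$ groups. There are at most $N$ unions of two groups, and they cover all pairs.

For the second statement we group hypotheses by type, as is usual for coverings with few blocks [7]. In an optimal graded covering, let $B_j$ be the union of the classes of brief $j$ that have more than $\sqrt M$ members. Then $|B_j|\le\rho+\sqrt M$. The type of $u$ is $\{j:u\in B_j\}$.

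Suppose that a pair $\{u,v\}$ lies in no $B_j$. Every hypothesis with the type of $v$ either is $u$ or shares with $u$ a class of size at most $\sqrt M$. That type therefore has at most $N\sqrt M$ members. So at most $2^NN\sqrt M$ hypotheses occur in uncovered pairs. Adding them all to $B_1$ gives $k(M,N)\le\rho+O(\sqrt M)$.

Finally, let $N=\nu^2+\nu$. Spreading the hypotheses evenly over the points of an affine plane of order $\nu$ and taking its lines gives $k\le\nu\lceil M/\nu^2\rceil$. Conversely, either some hypothesis lies in at most $\nu$ sets, which then contain all hypotheses, or $Nk\ge(\nu+1)M$. Both cases give $k\ge M/\nu$. ∎

Jurors who could pool their category labels would have $K^N$ joint categories and would multiply the exponent by $N$. Voting multiplies it by order $\sqrt N$, until it saturates at $2$.

### C. Plurality Voting

**Theorem 7.** *Assign one juror to each block of an $S(2,k,M)$. There are quantizers, with representation points supported on the respective blocks, for which plurality voting has MBRE $O(K^{-2/(k-1)})$.*

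*Proof:* Round the $k-1$ consecutive log ratios within each block with step $\epsilon_n$, as in Theorem 4, and take default points supported on the blocks. This uses $O(\epsilon^{-(k-1)})$ points. It suffices to show that $d(p)\le C\epsilon_n^2$ when $\epsilon_n<1$.

A juror's errors vary by at most $\delta=M\epsilon_n$ on the block. All hypotheses lie in equally many blocks, and any two share a block. Hence a hypothesis that wins all its blocks is the unique plurality winner.

Let $t_{(2)}\le t_{(3)}$ be the second and third smallest $t_m$, with $t_{(3)}=\infty$ if $M=2$. If $t_{(2)}>\delta$, the MAP hypothesis wins. If $t_{(2)}\le\delta$ and $t_{(3)}>2\delta$, one of the two leaders wins their common block and all its other blocks. This event costs at most $\delta$ and has probability $O(\delta)$ by (2). The remaining event has $t_{(3)}\le2\delta$ and probability $O(\delta^2)$. ∎

### D. A Scalar Gaussian Measurement

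For $M\ge3$, the scalar Gaussian model violates (A2). Its hypotheses lie along a line, and the gain from a jury becomes linear in $N$.

**Theorem 8.** *Let $Y=\mu_H+W$, with real $\mu_0<\dots<\mu_{M-1}$ and $W$ Gaussian. Assume (A1) with a positive density. Then*
$$D^*(N,K)=\Theta(K^{-2/r}),\qquad r=\lceil(M-1)/N\rceil.$$

*Proof:* The MAP decision is the number of thresholds $\theta_1\le\dots\le\theta_{M-1}$ below $Y$, where $|\theta_i|\le Cn(p)$. When $\epsilon_n<1$, round each threshold up to a multiple of $\epsilon_n$. Divide the thresholds into fixed runs of length at most $r$, one run per juror. A juror realizes a run by a prior on consecutive hypotheses that makes neighbors tie at the given thresholds.

The votes reveal the number of rounded thresholds below $Y$, which we take as the verdict. Almost surely this is a MAP decision for $Y$ rounded down. Thus $t_{\hat H}\le C\epsilon_n$, and $t_{\hat H}=0$ unless $Y$ is within $\epsilon_n$ of a threshold. So $d(p)\le C\epsilon_n^2$, and the count in Theorem 4 gives the upper bound.

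For the converse, restrict to a small closed ball of interior priors with distinct thresholds. There $\theta_i$ is a nonconstant affine function of $x_{i-1}-x_i$. For small $s$, if some $\theta_i$ is farther than $s$ from all thresholds in use, the verdict is constant across it and $d(p)\ge cs^2$. Otherwise one juror has thresholds within $s$ of at least $r$ of the $\theta_i$. This has probability at most $CKs^r$. Take $s=\delta K^{-1/r}$ with $\delta$ small. ∎

## VI. Implications on Human Decision Making

People use few categories [9], so a jury is easier to enlarge than its members' memories. The next result holds even for jurors with two categories each. Its construction splits a codebook among agents, in the spirit of [2].

**Theorem 9.** *For all $N\ge\binom M2$ and $K\ge2$,*
$$c\,(NK)^{-2}\le D^*(N,K)\le C\,(NK)^{-2},$$
*with $c$ and $C$ independent of both $N$ and $K$.*

*Proof:* Let $\ell=\lfloor N/\binom M2\rfloor$. Take the jury of Theorem 7 with $k=2$ and $\ell(K-1)$ categories. Replace the juror for $\{u,v\}$ by a panel of $\ell$ members, each holding at most $K-1$ of the original points and the point mass on $u$.

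A member uses an original point when the replaced juror would have used it, and uses the point mass otherwise. The replaced juror votes for $v$ exactly when some member does, so the fusion rule can recover that vote. Since $\ell(K-1)\ge NK/(4\binom M2)$, the upper bound follows.

For the lower bound, fix $u\ne v$ and apply Theorem 3 with $\eta_w=1$ and $s=\delta/(NK)$. Condition (5) requires $x_u-x_v$ to lie within $s$ of one of at most $NK$ numbers. By (E1), this has probability at most $C\delta$ within $\mathcal E$. Take $\delta$ small. ∎

By Theorems 4 and 5, a single judge needs on the order of $N^{M-1}$ categories to match $N$ jurors with two each.

The benefit depends on what is being decided. Unit costs suit the choice of one culprit among several. When the decision is a quantity, such as the length of a sentence, the cost of deciding $u$ in state $m$ might instead be $|u-m|$ or $(u-m)^2$. Both satisfy the hypothesis below with $v=u+1$.

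**Theorem 10.** *Let $M\ge3$, and let both the jurors' Bayes decisions and the Bayes risk error use costs $c_{um}$. Suppose that two decisions $u,v$ are the only optimal ones at some interior posterior $q^*$, and that $c_{um}\ne c_{vm}$ for every $m$. Then, for every fixed $N$,*
$$D^*(N,K)=\Theta(K^{-2/(M-1)}).$$

*Proof:* Constants may now depend on the costs. Put $\gamma_m=c_{um}-c_{vm}$, so that $\gamma\cdot q^*=0$. Choose a vector $\zeta$ with coordinate sum zero and $\gamma\cdot\zeta=1$. Let $S$ be a small $(M-2)$-dimensional ball about $q^*$ in the part of the simplex where $\gamma\cdot q=0$.

For small $s$, consider the segments $q=y+r\zeta$ with $y\in S$ and $|r|\le s$. On each, the optimal decision switches between $u$ and $v$ at $r=0$, and a nonoptimal decision loses at least $|r|$. By (E2), the posterior density is bounded away from zero there, uniformly over $p\in\mathcal E$.

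The votes are determined by the signs of at most $NM^2$ linear forms
$$L(q)=\sum_m(c_{u'm}-c_{v'm})\frac{a_m}{p_m}\,q_m .$$
Discard the zero forms and scale the others to unit norm. The sign of $L$ is constant on the segment through $y$ unless $|L(y)|\le s\|\zeta\|$.

Since $S$ spans $\gamma^\perp$, we have $\max_S|L|\ge c\operatorname{dist}(L,\mathbb R\gamma)$. An affine function on a ball has modulus below $\theta$ times its maximum modulus on a fraction at most $C\theta$ of the ball. Choose a large constant $A$. If all the forms are at distance at least $As$ from $\mathbb R\gamma$, the verdict is constant on at least half of the segments, and $d(p)\ge cs^2$.

Suppose instead that some form is closer. Since no $\gamma_m$ vanishes, its ratios $L_m/\gamma_m$ agree up to factors $1+O(s)$. This places every $x_m-x_0$ within $Cs$ of a value determined by $(a,u',v')$. By (E1), such priors have probability at most $CKs^{M-1}$. Taking $s=\delta K^{-1/(M-1)}$ with $\delta$ small proves the lower bound.

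One juror suffices for the upper bound. A bounded convex set in $\mathbb R^M$ is within Hausdorff distance $O(K^{-2/(M-1)})$ of the convex hull of $K$ of its points [10]. Apply this to the conditional risk vectors of randomized decision rules, and assign each prior to the best of the resulting $K$ rules. Replacing each rule by the Bayes rule for the centroid of its cell does not increase the mean risk. ∎

In this model, then, a jury of fixed size can improve the exponent when naming a culprit, but cannot do so when setting a sentence under either of these costs.

## VII. Conclusion and Future Work

We have determined the high-rate exponent for a jury with quantized priors and common evidence. Although the jurors bring no additional measurements, their votes reduce the effective dimension of the prior from $M-1$ to $\rho(M,N)$. Graded coverings characterize that dimension, and the beatpath rule attains it.

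Several questions remain. For pairs $(M,N)$ that are not known to be rigid, the bounds of Theorem 4 differ by a power of $\ln K$. Leading constants have not been determined. A simple formula for $\rho$ would decide the existence of projective planes, but it may be feasible to describe which fractions occur. We also do not know whether plurality voting always attains the optimal exponent, or how the exponent changes when jurors have private evidence.

## References

[1] K. R. Varshney and L. R. Varshney, "Quantization of prior probabilities for hypothesis testing," *IEEE Trans. Signal Process.*, vol. 56, 2008. arXiv:0805.4338.

[2] J. B. Rhim, L. R. Varshney, and V. K. Goyal, "Quantization of prior probabilities for collaborative distributed hypothesis testing," *IEEE Trans. Signal Process.*, vol. 60, 2012. arXiv:1109.2567.

[3] K. R. Varshney and L. R. Varshney, "Optimal grouping for group minimax hypothesis testing," *IEEE Trans. Inf. Theory*, vol. 60, 2014. arXiv:1307.6512.

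[4] J. H. Friedman, "Another approach to polychotomous classification," Tech. Rep., Stanford University, 1996.

[5] T. Hastie and R. Tibshirani, "Classification by pairwise coupling," *Ann. Statist.*, vol. 26, pp. 451–471, 1998.

[6] C. J. Colbourn and J. H. Dinitz, Eds., *Handbook of Combinatorial Designs*, 2nd ed. Chapman & Hall/CRC, 2007.

[7] W. H. Mills, "Covering designs I: Coverings by a small number of blocks," *Ars Combin.*, vol. 8, 1979.

[8] M. Schulze, "A new monotonic, clone-independent, reversal symmetric, and Condorcet-consistent single-winner election method," *Soc. Choice Welf.*, vol. 36, pp. 267–303, 2011.

[9] G. A. Miller, "The magical number seven, plus or minus two: Some limits on our capacity for processing information," *Psychol. Rev.*, vol. 63, pp. 81–97, 1956.

[10] E. M. Bronshtein and L. D. Ivanov, "The approximation of convex sets by polyhedra," *Siberian Math. J.*, vol. 16, pp. 852–853, 1975.
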